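# Completely Uncoupled Dynamics and Clone-Proof Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In completely uncoupled dynamics a player knows his action set and observes only his own actions and payoffs. Babichenko proved that such dynamics cannot be guaranteed to stop at a pure Nash equilibrium in generic games. We ask in which classes of games they can stop at one, with probability one, whenever one exists. We prove three results.

1. Take a class of games that is defined by ordinal preferences, has only strict pure equilibria, and satisfies a strong form of interdependence. Stopping can be guaranteed if and only if every game with a pure equilibrium has one that survives every cloning of players within the class.

2. Take generic aggregative games, or Cournot games with strictly decreasing price, with integer quantities and at least three players. A population lists the number of players of each capacity. Stopping can be guaranteed if and only if no possible population is a multiple of another. With $r\ge2$ capacities the best lower density of populations is $1/\zeta(r)$, and a rule that stores three payoffs attains it.

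3. A single rule guarantees stopping in the generic games on almost all networks.

## 1 Introduction

In uncoupled dynamics a player knows his own payoff function but not those of the others. Hart and Mas-Colell [10] showed that such players, with finite memory, can find a pure Nash equilibrium and stay there forever. For simpler uncoupled rules this is impossible in general, but Johnston, Savery, Scott and Tarbush [12] showed that it is possible in most large generic games that have such an equilibrium.

In completely uncoupled dynamics a player observes only his own actions and payoffs. The regret testing of Foster and Young [7] and of Germano and Lugosi [9] approaches mixed equilibria in this model. Marden, Young, Arslan and Shamma [13] treat weakly acyclic games. Young's trial and error learning [15] plays a pure equilibrium in $1-\varepsilon$ of the periods in interdependent games that have one. None of these results says that the play stops at a pure equilibrium with probability one.

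Babichenko [2] showed that this cannot be guaranteed. Finite automata cannot play pure equilibria with frequency one in almost every game that has one. The journal version of [2] also rules out almost sure convergence of the play, with any memory. The reason is that two players with the same action set may happen to act as one, and then everybody stops at an equilibrium of a smaller game. The obstacle disappears if the action sets are all different, or if the players are told their indices or their number.

The games in which the number of players is naturally unknown, such as markets and networks, are not generic. A firm's profit depends on its rivals only through their total output, so many of its payoffs are tied. Theorem 9 of [2] shows that ties can do harm. We ask whether they can also help:

1. In which classes of games can players with no additional information stop at a pure equilibrium?
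2. For which sets of possible market sizes can oligopolists do so?
3. For which sets of possible networks can players who interact locally do so?

Our answers are as follows.

1. For ordinal classes of *responsive* games (Section 2.1), the exact condition is the existence of *clone-proof* equilibria (Theorem 1).
2. With integer quantities and at least three firms, the exact condition is that no possible population is a multiple of another (Theorem 5). One rule with bounded memory works whenever the numbers of firms of the various capacities are coprime (Theorem 6). With two capacities these populations have density $6/\pi^2$, and no rule serves a set of larger lower density (Corollary 7).
3. For generic games on connected networks, the exact condition is that no role map between two possible networks contracts an edge (Theorem 8). One family with this property contains almost all graphs (Theorem 9).

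The way ties help is simple. Suppose that two groups of firms in turn cut their output by one unit per firm, and a third firm earns the same profit both times. Then the two groups have equal size. Such tests can exclude every accidental cloning except the one in which all firms are cloned equally often.

Our negative proofs extend the cloning and Fubini argument of [2], and the signalling through a reference payoff in Section 4 also comes from [2]. That firms who experiment in step may behave as a cartel was observed by Huck, Normann and Oechssler [11].

There are also relatives in the theory of anonymous networks. Lifting an execution to a larger network goes back to Angluin [1], and Boldi and Vigna [3] study computability over arbitrary families of networks. Leaderless agents can compute proportions but not numbers (see Di Luna and Viglietta [5]), and a greatest common divisor condition for leader election appears in [8]. In those models the means of communication are given. Here the unknown game is the only channel, and stopping can be possible even when counting the players is not.

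Section 2 describes the model and Section 3 gives the characterization. Sections 4 and 5 treat aggregative games and network games. The longer proofs are collected in Section 6.

## 2 The Model

We follow the model of [2], whose theorems we cite by their numbers in the discussion paper.

### 2.1 The Game

A game has players $N=\{1,\dots,n\}$, $n\ge2$. Player $i$ has a finite action set $A^i\subset\{0,1,2,\dots\}$ with at least two elements. The two smallest are his *first* and *second* actions. Put $A=\prod_i A^i$. The payoff functions are $u^i:A\to(-M,M)$, where $M$ is fixed.

We write PNE for pure Nash equilibrium. A PNE is *strict* if every unilateral deviation lowers the deviator's payoff. A game is *$\delta$-separated* if any two unequal payoffs of the same player differ by more than $\delta$. Equal payoffs are allowed.

A game is *responsive* if:

- **(R1)** all its PNE are strict;
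- **(R2)** for every nonempty proper subset $S\subset N$ and all actions of the players outside $S$, some player outside $S$ gets different payoffs when all members of $S$ play their first action and when they all play their second action.

Games without ties are responsive. Condition (R2) implies Young's *interdependence* [15]: from every profile, every nonempty proper subset of the players can change the payoff of some outsider.

### 2.2 The Dynamic Setup

The game is repeated in periods $t=1,2,\dots$, producing a *path* $\omega=(a(1),a(2),\dots)$. A *strategy* assigns a mixed action, in a Borel measurable way, to each finite history of the player's own actions and payoffs. The players randomize independently.

An *automaton* has a set of states, an initial state, and a mixed action for each state. Its next state is drawn from a countably supported distribution that depends on the current state, the action played and the payoff received. It is a *finite automaton* if its set of states is finite.

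### 2.3 Strategy Mappings

A *mapping* $\varphi$ assigns a strategy to each action set, and player $i$ uses $\varphi(A^i)$. In a given game we say that $\varphi$

- *settles* if almost surely one PNE is played from some period on;
- *leads to PNE* if almost surely the frequency of periods in which a PNE is played tends to one;
- has *almost surely finite memory* if its strategies are implemented by automata that almost surely visit only finitely many states;
- *succeeds* if it settles, or if it leads to PNE with almost surely finite memory.

Our constructions settle, and our characterizations rule out success. Thus the negative directions cover both arbitrary strategies that stop and finite automata that converge in frequency.

### 2.4 Genericity

The *type* of a game consists of $A$ and the players' weak preference orders on $A$. There are countably many types. A class $\mathcal C$ of games is *ordinal* if it is a union of types. Let $\mathcal C^*$ be the set of games in $\mathcal C$ that have a PNE.

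A game of a given type is specified by the increasing list of each player's distinct payoffs. These lists range over an open subset of a Euclidean space. A property holds in *almost every* game of an ordinal class if, within each type, it fails only on a set of Lebesgue measure zero. For games without ties this is the genericity of [2].

## 3 Clone-Proof Equilibria

Let $G$ have action profiles $A$ and payoffs $u$, and let $H$ have payoffs $v$. Let $\pi$ assign to each player of $H$ a player of $G$ with the same action set. For $a\in A$, write $a\circ\pi$ for the profile of $H$ in which $j$ plays $a^{\pi(j)}$. We call $\pi$ a *cloning map from $H$ to $G$* if, for all $j$ and all $a,b\in A$,
$$v^j(a\circ\pi)\ge v^j(b\circ\pi)\iff u^{\pi(j)}(a)\ge u^{\pi(j)}(b).$$

A PNE $e$ of $G$ is *clone-proof in $\mathcal C$* if $e\circ\pi$ is a PNE of $H$ for every $H\in\mathcal C^*$ and every cloning map $\pi$ from $H$ to $G$.

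**Theorem 1.** *For an ordinal class $\mathcal C$ of responsive games, the following are equivalent.*

*(a) Every game in $\mathcal C^*$ has a PNE that is clone-proof in $\mathcal C$.*

*(b) Some mapping settles, with almost surely finite memory, in every game of $\mathcal C^*$.*

*(c) Some mapping succeeds in almost every game of $\mathcal C^*$.*

*If $\mathcal C$ has finitely many types, they are also equivalent to:*

*(d) For every $\delta>0$, some mapping into finite automata leads to PNE in every $\delta$-separated game of $\mathcal C^*$.*

We call such a class *learnable*. The theorem makes no claim about the speed of convergence.

**Lemma 2.** *A cloning map to an interdependent game is onto.*

**Proof.** Otherwise the players outside the image can change the payoff of some player $\pi(j)$. This change does not affect $a\circ\pi$, contrary to the definition. ∎

A bijective cloning map only renames the players, so it carries PNE to PNE.

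**Corollary 3.** *The following classes of responsive games are learnable:*

1. *those with a given number of players;*
2. *those whose players have pairwise different action sets;*
3. *those, with any number of players, in which no player ever loses when another player switches to the action he is playing.*

**Proof.** In the first two cases every cloning map is a bijection, by Lemma 2. In the third, let $e$ be a PNE and let $j$ deviate from $e\circ\pi$ to $x$. He does not lose if the other players in $\pi^{-1}(\pi(j))$ follow him. The result is $(x,e^{-\pi(j)})\circ\pi$, which he does not prefer to $e\circ\pi$. ∎

The first two cases are counterparts, with ties allowed, of Theorems 6(2) and 4 of [2]. The third covers responsive games of technology adoption with positive network effects.

Condition (R2) in Theorem 1 cannot be replaced by interdependence.

**Example 4.** Let $G$ and $G'$ be two-player games without ties, each with a PNE. The action sets are $\{0,1\}$ in $G$ and $\{2,3\}$ in $G'$. Define a six-player game $H$ as follows.

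Players $1,2,3$ have actions $\{0,1\}$. Each has a payoff that is a one-to-one function of $(a^1,a^2,a^3,\mathbf 1_{a^4=a^5})$. Players $4,5,6$ have actions $\{2,3\}$, and payoffs that are one-to-one functions of $(a^4,a^5,a^6,\mathbf 1_{a^1=a^2})$. When $a^1=a^2$ and $a^4=a^5$, the first triple gets the payoffs of players $1,1,2$ of $G$ at $(a^1,a^3)$, and the second those of $G'$ at $(a^4,a^6)$. Choose the other payoffs so that all six players have a common best profile, and prefer every profile with $a^1\ne a^2$ to every profile with $a^1=a^2$.

The three games are interdependent and satisfy (R1). By Lemma 2 all cloning maps among their types are bijections, so (a) holds. Suppose that a mapping settles in $G$ and in $G'$, and take a path of positive probability in each. By formula (1) of Section 6, with positive probability the two triples follow these paths, in the roles $1,1,2$. Then no PNE of $H$ is ever played, so (b) fails.

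## 4 Aggregative Games

Here $A^i=\{0,1,\dots,m_i\}$, where $m_i\ge1$ is the *capacity* of player $i$. Put $Q=\sum_i m_i$. The game is *aggregative* if
$$u^i(a)=f^i\Big(a^i,\sum_j a^j\Big).$$
It is *sensitive* if each function $f^i(m_i,\cdot)$ is one-to-one on the feasible totals.

Almost every aggregative game is sensitive, with respect to Lebesgue measure on the values of the $f^i$. So is every Cournot game with a strictly decreasing price and arbitrary costs. A *linear Cournot game* has $f^i(x,s)=x(\gamma-\beta s)$ with $\beta,\gamma>0$. For these games, "almost every" refers to $(\beta,\gamma)$.

The *population* of a game is the vector $p=(p_m)_{m\ge1}$, where $p_m$ is the number of players of capacity $m$. With two players the aggregative form is no restriction, so **all populations in this section have at least three players**. A set of populations is *primitive* if it never contains both $p$ and $kp$ for an integer $k\ge2$.

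**Theorem 5.** *Let $\mathcal P$ be a set of populations, and consider games that have a PNE and a population in $\mathcal P$.*

1. *If $\mathcal P$ is primitive, some mapping settles in every such sensitive aggregative game. The expected time to settle is $O(Q^2)$, and in each game only finitely many memory states can be reached.*
2. *If $\mathcal P$ is not primitive, no mapping succeeds in almost every such aggregative game, and no mapping succeeds in almost every such linear Cournot game.*

With a single capacity, the condition is that no possible number of players divides another. For example, one rule serves markets of every size from 51 to 100, while no rule serves both 50 and 100.

Call a population *indivisible* if it is not $kq$ for a population $q$ and an integer $k\ge2$. This includes every population whose entries have greatest common divisor 1. With a single capacity, the indivisible sizes are 4 and the odd primes. Indivisible populations can all be served with memory that does not grow with the game.

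**Theorem 6.** *There is a mapping that settles in every sensitive aggregative game that has a PNE and an indivisible population. A player of capacity $m$ uses $O(m^2)$ control states and three registers, each holding one past payoff. For each $\delta>0$, on $\delta$-separated games his strategy is implemented by a finite automaton that does not depend on the population.*

Now fix $r\ge2$ capacities, and view the populations that use exactly these as vectors of $r$ positive integers. Let $\|p\|$ be the largest entry of $p$. The *lower density* of $\mathcal P$ is $\liminf_{x\to\infty}K(x)/x^r$, where $K(x)=\#\{p\in\mathcal P:\|p\|\le x\}$. Say that a mapping *serves* $p$ if it succeeds in almost every linear Cournot game with population $p$ that has a PNE.

**Corollary 7.** *The populations served by any mapping have lower density at most $1/\zeta(r)$, and the mapping of Theorem 6 attains this bound. The same holds with aggregative games in place of linear Cournot games.*

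**Proof.** The coprime vectors, whose entries have greatest common divisor 1, have density $1/\zeta(r)$ [14]. This gives attainment.

For the bound, the served set $\mathcal P$ is primitive by Theorem 5. Every vector is uniquely $kq$ with $q$ coprime. Either $\mathcal P$ contains $q$ and no other multiple of $q$, or it does not contain $q$. Since $\sum_{k\ge2}k^{-r}<1$, in both cases
$$\sum_{k:\,kq\in\mathcal P}\|kq\|^{-r}\le\|q\|^{-r}.$$
Hence the quantity
$$\sum_{p\in\mathcal P,\ \|p\|\le x}\|p\|^{-r}=\frac{K(x)}{x^r}+r\int_1^x\frac{K(t)}{t^{r+1}}\,dt$$
is at most the same quantity for the coprime vectors, which is $(1/\zeta(r)+o(1))\,r\log x$. If $\mathcal P$ has lower density $d$, it is at least $(d-o(1))\,r\log x$. ∎

## 5 Network Games

Let $\Gamma$ be a connected graph on the players. Write $\Gamma[i]$ for the set consisting of $i$ and his neighbors. In a *game on $\Gamma$*, the payoff of $i$ depends only on the actions in $\Gamma[i]$. The game is *generic* if each payoff is a one-to-one function of these actions, as it is in almost every game on $\Gamma$. Generic games on connected graphs are responsive. A player knows neither the graph nor his degree.

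A *role map* from $\Gamma'$ to $\Gamma$ is a map $\pi$ of the vertices such that $\pi(\Gamma'[j])=\Gamma[\pi(j)]$ for all $j$. This is the version, for closed neighborhoods, of the role colorings of Everett and Borgatti [6]. The map *contracts an edge* if two adjacent vertices have the same image.

**Theorem 8.** *The generic games on a family $\mathcal G$ of connected graphs form a learnable class if and only if no role map between members of $\mathcal G$ contracts an edge. If one does, even the subclass of two-action games with strictly dominant actions is not learnable.*

Two complete graphs of different sizes violate the condition. This is the situation of Theorem 1 of [2]. For each $d$, the family of all connected $d$-regular graphs satisfies it, since a role map between them is one-to-one on each $\Gamma'[j]$. So does a much larger family.

**Theorem 9.** *There is a family $\mathcal G$ of connected graphs, containing a fraction tending to one of the graphs on $\{1,\dots,n\}$, with the following property. A single mapping settles, with almost surely finite memory, in every generic game on a graph of $\mathcal G$ that has a PNE.*

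## 6 Proofs

**Proof of Theorem 1.** Clearly (b) implies (c).

*Each of (c) and (d) implies (a).* Suppose that $G\in\mathcal C^*$ has no clone-proof PNE. For each PNE $e$ of $G$, choose $H_e\in\mathcal C^*$ and a cloning map $\pi_e$ from $H_e$ to $G$ such that $e\circ\pi_e$ is not a PNE. Let $L$ bound the numbers of action profiles of these games. Put $\eta=M/|A|$ and $\delta=\eta/(L+1)$. We show that no mapping succeeds in almost every $\delta$-separated game of $\mathcal C^*$. Assume that $\varphi$ does.

The probability of a single path $\omega$ in a game $u$ is
$$\Pr\nolimits_u(\omega)=\prod_i q^i(\omega,u^i).\tag{1}$$
Here $q^i(\omega,u^i)$ is the product, over all $t$, of the probability that $\varphi(A^i)$ plays $a^i(t)$ after the observations $(a^i(s),u^i(a(s)))_{s<t}$. It is a Borel function of $u^i$.

Let $U$ be the set of games of the type of $G$ in which each player's distinct payoffs are more than $\eta$ from each other and from $\pm M$. It is a nonempty open product set. By Lemma 10 below, almost every $u\in U$ gives positive probability to an eventually periodic path whose cycle consists of PNE.

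There are countably many such paths, so one of them, $\omega$, has positive probability on a subset of $U$ of positive measure. By (1) this subset is a product $\prod_iR^i$, and each $R^i$ has positive measure. Let $e$ occur in the cycle of $\omega$, and put $H=H_e$ and $\pi=\pi_e$.

Let $v^j$ represent the preferences of player $j$ of $H$. Then the function $\bar v^j(a)=v^j(a\circ\pi)$ represents those of $\pi(j)$ in $G$. The list of values of $\bar v^j$ is a sublist, in fixed positions, of the list of $v^j$. Every list in $R^{\pi(j)}$ can be completed to a $\delta$-separated list for $j$, since at most $L$ values must be inserted in each gap. The completions form a nonempty open set in the remaining coordinates, if there are any. By Fubini's theorem, the set $V^j$ of $\delta$-separated $v^j$ with $\bar v^j\in R^{\pi(j)}$ has positive measure.

Take $v\in\prod_jV^j$. Along the path $\omega\circ\pi$, player $j$ has the strategy and the observations that $\pi(j)$ would have along $\omega$ with payoff function $\bar v^j$. Therefore
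$$\Pr\nolimits_v(\omega\circ\pi)=\prod_j q^{\pi(j)}(\omega,\bar v^j)>0.\tag{2}$$
On this path the profile $e\circ\pi$, which is not a PNE, has positive frequency. So $\varphi$ fails on a set of positive measure, a contradiction.

*(a) implies (b) and (d).* List the types of $\mathcal C^*$ as $G_1,G_2,\dots$, and fix a clone-proof PNE $e_g$ of each $G_g$.

Divide time into *frames* of two periods. In a frame a player either *rings*, by playing his first and then his second action, or *holds*, by playing one action twice. A player who holds *hears* if his two payoffs differ. If nobody rings, nobody hears. By (R2), if some but not all players ring, somebody hears.

The strategy has three modes. A player starts restless. Whenever he hears, he abandons what he is doing and is restless in the next frame.

- **Restless.** He rings. With probability $1/2$ he stays restless. Otherwise he draws a pair $(g,i)$ and starts an attempt. The pair comes from a fixed distribution with full support on the pairs for which player $i$ of $G_g$ has his action set. (Action sets with no such pair do not occur in $\mathcal C^*$.)
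- **Attempt $(g,i)$.** He goes through the profiles $a$ of $G_g$ in lexicographic order, holding $a^i$ for one frame each. If the payoffs do not induce the weak order of player $i$ in $G_g$, he becomes restless. Otherwise he rings once, holds his first action for $g$ frames, rings again, and falls asleep.
- **Asleep.** He holds $e_g^i$ in every frame.

Let the game be $H\in\mathcal C^*$, with $n$ players. Once all players are asleep they remain so.

We first show that they then play a PNE. Let $t+1$ be the first frame in which all are asleep. Those who were not asleep in frame $t$ were ringing for the last time in an attempt. If anyone had been asleep in frame $t$, some sleeper would have heard. So every player $j$ completes an attempt $(g_j,\pi(j))$ in frame $t$.

Put $g=\min_jg_j$. In frame $t-g-1$ the players with $g_j=g$ ring and all others hold. Nobody hears, since all the attempts are completed. Hence $g_j=g$ for all $j$, and the attempts were simultaneous. The players therefore went through the profiles $a\circ\pi$ and verified that $\pi$ is a cloning map from $H$ to $G_g$. They now play $e_g\circ\pi$, which is a PNE.

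Next we show that almost surely they all fall asleep. Start from any configuration of states. Attempts are finite, so eventually either all are asleep or somebody is restless.

In the latter case, with probability at least $2^{-2n^2}$ no restless player starts an attempt in the next $2n$ frames. A player who is not restless in two consecutive frames holds in one of them, and in that frame somebody hears. So the number of restless players grows every two frames until all are restless. Let $G_g$ be the type of $H$. With a positive probability $c$ that depends only on $H$, every player $j$ then starts the attempt $(g,j)$ at once, and all these attempts are completed.

Thus the conditional probability that all eventually fall asleep is always at least $2^{-2n^2}c$. By Lévy's zero-one law, this event has probability one. A sleeper stores only his action, the parity of the period and one payoff, so the memory is almost surely finite. This proves (b).

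If there are finitely many types, a player needs only bounded counters and a bounded number of stored payoffs, which he only compares. In a $\delta$-separated game, replacing each payoff $x$ by $\lfloor x/\delta\rfloor$ preserves all comparisons. This gives finite automata and proves (d). ∎

**Lemma 10.** *If a mapping succeeds in a game whose PNE are all strict, then some eventually periodic path whose cycle consists of PNE has positive probability.*

**Proof.** If the mapping settles, this holds because there are countably many eventually constant paths.

Otherwise it leads to PNE with almost surely finite memory. The joint states of the automata form a Markov chain on a countable set, and almost surely finitely many of them are visited. So some recurrent state $s$ is reached with positive probability. Its class is finite, since from $s$ the whole class is almost surely visited. A profile that has positive probability at some state of this class is played from $s$ with positive frequency, so it is a PNE.

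We claim that the path from $s$ is deterministic. Suppose that its first $t\ge0$ profiles are. Then each automaton receives a fixed sequence of inputs, so the states after $t$ periods are independent. The support of the next profile is therefore a product set of strict PNE. Two strict PNE cannot differ in exactly one coordinate, so this set is a single profile.

The chain returns to $s$ at some time $\tau\ge1$ with positive probability, so this path has period $\tau$. Precede it by a finite history of play that ends in $s$ with positive probability. ∎

**Proof of Theorem 5.** *Part 1.* In the first period everybody plays his capacity and stores his payoff. A *poll* is a period in which the players who answer yes play one unit below capacity, and the others play their capacity. Sensitivity has two consequences:

- everybody learns whether somebody answered yes;
- a player who answers no in two polls gets equal payoffs in them exactly when the numbers of yes answers are equal.

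The players maintain an ordered partition into nonempty *blocks*, each consisting of players of one capacity. All know the number of blocks and their capacities, and each knows his own block.

**Step 1 (sorting).** For $m=1,2,\dots$ they poll "my capacity is $m$" and "my capacity exceeds $m$", until nobody answers yes to the latter. This produces one block for each capacity present.

**Step 2 (counting).** Let $q_m$ be the number of blocks of capacity $m$. If $q\in\mathcal P$, they run a test. Each block in turn answers yes alone. They then poll "my payoffs in the turns of the other blocks were not all equal". If nobody answers yes, the test is passed and they go to Step 3.

If $q\notin\mathcal P$ or the test fails, every player tosses a fair coin. Two polls per block reveal whether it contains both outcomes, and if so it is split accordingly. (This is the usual collision test on a beeping channel; see [4].) Then Step 2 is repeated.

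Suppose that the test is passed. There are at least three blocks, so any two were compared by a member of a third. Hence all blocks have the same size $k$, and the population is $kq$. Both $q$ and $kq$ lie in $\mathcal P$, so $k=1$. Conversely, the test is passed once all blocks are singletons.

Two given players remain together after $t$ repetitions with probability at most $2^{-t}$. So the expected number of repetitions is $O(\log n)$, and each takes $O(n)$ periods.

**Step 3 (solving).** The players are now numbered, and all capacities are known. For each player $i$, action $x$ of $i$, and feasible total $y$ of the others, they play the lexicographically first profile with these values. Each player thus learns his payoff function. For each such $(i,x,y)$, player $i$ then announces in a poll whether $x$ is a best reply to $y$. Everybody now knows the set of PNE, and they play its first element forever.

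There are $O(Q^2)$ triples $(i,x,y)$, which gives the time bound. The repetitions are not counted, so only finitely many states can be reached.

*Part 2.* Let $p,kp\in\mathcal P$ with $k\ge2$. Put $F(x,s)=x(\gamma-\beta s)$, where $0<\beta<\gamma<2\beta$ and $\beta$ is small enough for the payoff bound. Let $H$ have population $kp$ and payoff functions $F(x,s)$. Let $G$ have population $p$ and payoff functions $F(x,ks)$. Any $k$-to-one map $\pi$ that preserves capacities satisfies $v^j(a\circ\pi)=u^{\pi(j)}(a)$.

In $G$ the action 0 is strictly dominant, since $\gamma<k\beta$. In $H$ the zero profile is not a PNE, since $\gamma>\beta$. The profile in which one player plays 1 and the others play 0 is a strict PNE of $H$.

If a mapping succeeds in $G$, then by Lemma 10 some eventually zero path has positive probability. By the computation in (2), the same is true in $H$, so the mapping fails in $H$. The parameters $(\beta,\gamma)$ of $H$ range over an open set, and those of $G$ are $(k\beta,\gamma)$. This proves the claim for linear Cournot games.

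The aggregative games in which every $f^i$ is one-to-one on its feasible pairs have full measure, and they form an ordinal class of responsive games. Perturb $F$ slightly to make it one-to-one. The strict inequalities above persist, so $G$ and $H$ lie in this class and the only PNE of $G$ is not clone-proof. Theorem 1 applies. ∎

**Proof of Theorem 6.** The first register holds the payoff from the first period, and polls are conducted as above. The players then repeat the following *trial*.

**Step 1.** Each player draws a *candidate* action uniformly, plays it, and stores the payoff in his second register. He is unmarked, has no objection, and empties his third register.

**Step 2.** Each unmarked player joins a group $B$ with probability $1/2$, and they poll "I am in $B$". If $B$ is empty, a new trial starts. Otherwise each player outside $B$ stores the payoff of this poll in his third register if it is empty. If it is not empty and the two payoffs differ, he objects.

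**Step 3.** For $x=0,1,\dots$ they poll "I am in $B$ and my capacity is at least $x$" and "I am in $B$ and my capacity is less than $x$".

- If both polls get a yes, a new trial starts.
- If only the second does, they go to Step 4.
- If only the first does, the members of $B$ play $x$ for one period while the others play their candidates. A member of $B$ objects if his payoff exceeds that in his second register. They continue with $x+1$.

**Step 4.** The members of $B$ become marked, and they poll "I am unmarked". If somebody is, they return to Step 2. Otherwise they poll "I have objected". If nobody has, and at least three groups were formed, everybody plays his candidate forever. Otherwise a new trial starts.

Only the members of $B$ keep track of $x$, and for a member of capacity $m$ it never exceeds $m+1$. Groups are counted only up to three. So $O(m^2)$ control states suffice. In $\delta$-separated games the registers can hold rounded payoffs, as in the proof of Theorem 1.

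Suppose that the players stop. By Step 3, each group consists of players of one capacity. Any two groups were compared in Step 2 by a member of a third, so all have the same size $k$. The population is thus $kq$, where $q$ has at least three players, and indivisibility gives $k=1$. Hence each player tried all his actions alone against the other candidates and found no improvement. The candidates form a PNE.

Finally, the trials are independent and identically distributed, and their length is bounded in each game. With positive probability the candidates form a PNE and all groups are singletons, in which case the players stop. ∎

**Proof of Theorem 8.** Let $\pi$ be a cloning map from a generic game on $\Gamma'$ to a generic game on $\Gamma$. We have $v^j(a\circ\pi)=v^j(b\circ\pi)$ exactly when $a$ and $b$ agree on $\pi(\Gamma'[j])$. We have $u^{\pi(j)}(a)=u^{\pi(j)}(b)$ exactly when they agree on $\Gamma[\pi(j)]$. So $\pi$ is a role map.

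Suppose that it contracts no edge, and let $e$ be a PNE. If $j$ deviates from $e\circ\pi$ to $x$, the resulting profile agrees on $\Gamma'[j]$ with $(x,e^{-\pi(j)})\circ\pi$. So the deviation is not profitable. If no role map contracts an edge, every PNE is therefore clone-proof, and Theorem 1 applies.

Conversely, let a role map $\pi$ from $\Gamma'$ to $\Gamma$ contract an edge at the vertex $j_0$. Take a generic game $G$ on $\Gamma$ with actions $\{0,1\}$ in which 0 is strictly dominant for everybody. Call a profile on $\Gamma'[j]$ *lifted* if it is the restriction of some $a\circ\pi$, and give $j$ the payoff $u^{\pi(j)}(a)$ there. Since $\pi$ is a role map, this is well defined and one-to-one on the lifted profiles.

Give the other profiles distinct payoffs that are either *high* (above all payoffs of $G$) or *low* (below all of them). For $j\ne j_0$, such a payoff is high if $j$ plays 0 and low if he plays 1. For $j_0$, do the opposite. This defines a generic game $H$ on $\Gamma'$, and $\pi$ is a cloning map from $H$ to $G$.

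Consider two profiles on $\Gamma'[j]$ that differ only in the action of $j$. If both are lifted, then no neighbor of $j$ has the same image as $j$. So $j\ne j_0$, the two profiles come from a unilateral deviation in $G$, and 0 is better. Otherwise the high and low payoffs decide the comparison. Thus 1 is strictly dominant for $j_0$, and 0 is strictly dominant for everybody else. So $H$ has a PNE, and the only PNE of $G$ is not clone-proof. ∎

**Proof of Theorem 9.** A *non-neighbor* of $i$ is a vertex outside $\Gamma[i]$. Let $\mathcal G$ consist of the connected graphs, on any number $n\ge5$ of vertices, such that:

- **(N1)** every vertex has at least $0.45n$ non-neighbors;
- **(N2)** every two vertices have at most $0.26n$ common non-neighbors;
- **(N3)** there is an edge between any two disjoint sets $X,Y$ with $|X|,|Y|\ge3$ and $|X||Y|\ge0.45n$.

We first show that every role map $\pi$ from $\Gamma'\in\mathcal G$ to $\Gamma\in\mathcal G$ is one-to-one. Let these graphs have $n'$ and $n$ vertices. The image of $\pi$ is closed under taking neighbors, so $\pi$ is onto.

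Let $X=\pi^{-1}(i)$ be a largest fiber, and let $Y$ be the preimage of the set of non-neighbors of $i$. There is no edge between $X$ and $Y$. By (N1), $|Y|\ge0.45n$, so $|Y|\ge3$. Also $n'\le|X|n$, so $|X||Y|\ge0.45n'$. By (N3) for $\Gamma'$, we get $|X|\le2$.

If $|X|=2$, exactly $2n-n'$ fibers are singletons and the others are pairs. Then $|Y|\ge0.9n-(2n-n')$, and so
$$|Y|\ge\max\{0.45n,\ n'-1.1n\}\ge\frac{0.45}{1.55}\,n'>0.26n'.$$
This contradicts (N2) for $\Gamma'$. Hence $|X|=1$, and Theorem 8 provides the mapping.

It remains to show that a uniformly random graph on $n$ vertices lies in $\mathcal G$ with probability tending to one. Such a graph is connected with probability tending to one. By Hoeffding's inequality and a union bound, with probability tending to one every set of $s\le10$ vertices has $(2^{-s}+o(1))n$ common non-neighbors, uniformly over the sets. This gives (N1) and (N2).

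Under this estimate, suppose that $X,Y$ violate (N3). If one of them has $s\le10$ elements, then
$$|X||Y|\le(s2^{-s}+o(1))n\le(3/8+o(1))n,$$
which is impossible for large $n$. So each lies among the common non-neighbors of ten vertices, and has at most $n/1000$ elements. There are at most $(1000e)^{2n/1000}<2^{0.024n}$ pairs of sets this small. Each pair with $|X||Y|\ge0.45n$ has no edge between its two sets with probability at most $2^{-0.45n}$. So the probability that (N3) fails tends to zero. ∎
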